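\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[A linear proof of the hypercontractive closure property]{A linear proof of the hypercontractive closure property for Ornstein--Uhlenbeck supersolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki proved that, for $1<p<q<\infty$ and $s$ equal to Nelson's time, the map $u \mapsto (e^{sL}u^{1/p})^q$ preserves the positive Ornstein--Uhlenbeck supersolutions which obey five polynomial growth conditions. We give a simpler proof, in which the supersolution condition is written as a family of linear inequalities for $u^{1/p}$ and these are integrated against the Mehler kernel. Only $u^{1/p}$ and its time derivative need to be of polynomial growth, locally uniformly in time, and all five growth conclusions are retained.
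\end{abstract}
\maketitle

\section{Introduction}

Let $d \geq 1$, let $\gamma$ be the standard gaussian measure on $\mathbb{R}^d$, and let $L = \Delta - x \cdot \nabla$. For $s>0$, the Ornstein--Uhlenbeck semigroup acts by $e^{sL}f(x) = \int K_s(x,y) f(y) \, \mathrm{d}y$, where
\begin{equation} \label{e:kernel}
K_s(x,y) = \frac{1}{[2\pi(1-\rho^2)]^{d/2}} \exp\bigg(-\frac{|y-\rho x|^2}{2(1-\rho^2)}\bigg), \qquad \rho = e^{-s},
\end{equation}
is the Mehler kernel. We call a function $F$ on $(0,\infty) \times \mathbb{R}^d$ \emph{classical} if it is differentiable in $t$ and of class $C^2$ in $x$, and a \emph{supersolution} if in addition $\partial_t F \geq LF$. We call $F$ \emph{tempered} if it is of polynomial growth locally uniformly in time. This means that for each compact $I \subset (0,\infty)$ there are $C,N \geq 0$ such that $|F(t,x)| \leq C(1+|x|)^N$ on $I \times \mathbb{R}^d$.

\begin{theorem} \label{t:closure}
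Let $1<p<q<\infty$ and $e^{2s} = \frac{q-1}{p-1}$. Let $u$ be a positive supersolution for which $u^{1/p}$ and $\partial_t(u^{1/p})$ are tempered, and define $\widetilde{u}$ by
\[
\widetilde{u}(t,x)^{1/q} = e^{sL}(u(t,\cdot)^{1/p})(x).
\]
Then $\widetilde{u}$ is a positive supersolution, and each of
\begin{equation} \label{e:five}
\widetilde{u}^{1/q}, \quad \partial_t(\widetilde{u}^{1/q}), \quad \nabla(\widetilde{u}^{1/q}), \quad \Delta(\widetilde{u}^{1/q}), \quad \widetilde{u}^{-1/q}|\nabla(\widetilde{u}^{1/q})|^2
\end{equation}
is tempered.
\end{theorem}

This closure property is due to Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki \cite[Theorem 1]{ABBMMS}. They reach the same conclusion under the further hypotheses that $\nabla(u^{1/p})$, $\Delta(u^{1/p})$ and $u^{-1/p}|\nabla(u^{1/p})|^2$ are tempered. Their application is the following monotonicity statement \cite[Corollary 2]{ABBMMS}, for which there are now two growth conditions to verify rather than five.

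\begin{corollary} \label{c:mono}
Let $p,q,s$ be as in Theorem \ref{t:closure}, and let $u(t,\cdot) = e^{tL}u_0$, where $u_0 \geq 0$ is measurable, bounded and compactly supported. Then
\[
Q(t) = \int_{\mathbb{R}^d} \big(e^{sL}(u(t,\cdot)^{1/p})\big)^q \, \mathrm{d}\gamma
\]
is a nondecreasing function of $t>0$.
\end{corollary}

If $u_0 = h^p$ with $h \geq 0$ continuous and compactly supported, then $u(t,\cdot)$ converges boundedly to $h^p$ as $t \to 0$ and to $\int h^p \, \mathrm{d}\gamma$ as $t \to \infty$. Comparing the two limits of $Q$ gives
\[
\|e^{sL}h\|_{L^q(\gamma)} \leq \|h\|_{L^p(\gamma)},
\]
which is the hypercontractivity inequality of Nelson \cite{Nelson}. See Gross \cite{Gross} for its connection with the logarithmic Sobolev inequality, and Hu \cite{Hu} and Ledoux \cite{Ledoux} for other monotone quantities which lead to it. The use of closure properties in this context was developed by Bennett and Bez \cite{BB_JGA, BB_Crelle}, whose theorem on convolutions in \cite{BB_JGA} is a close forerunner of Theorem \ref{t:closure}. Bez, Nakamura and Tsuji \cite{BNT} have since obtained deficit estimates from a Fokker--Planck variant of $Q$.

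To compare our proof with that of \cite{ABBMMS}, put $f = u^{1/p}$, so that the hypothesis reads
\begin{equation} \label{e:nonlinear}
\partial_t f \geq Lf + (p-1)\frac{|\nabla f|^2}{f}.
\end{equation}
In \cite{ABBMMS}, the semigroup is applied to each term of \eqref{e:nonlinear}, and each term is given a growth hypothesis for this purpose. The image of the nonlinear term is estimated by a gradient bound and the Cauchy--Schwarz inequality. A second application of Cauchy--Schwarz controls the last function in \eqref{e:five}.

We never integrate the nonlinear term. We first replace \eqref{e:nonlinear} by an equivalent family of \emph{linear} inequalities, indexed by a constant vector. In a linear inequality every spatial derivative can be moved onto the kernel, and the kernel turns the family belonging to $p$ into exactly the family belonging to $q$. Thus the closure property follows from two identities and the positivity of $K_s$. The gradient bound, both applications of Cauchy--Schwarz and three of the hypotheses are no longer needed, and the last growth condition in \eqref{e:five} is read off from the supersolution inequality itself.

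The ingredients are classical. The linearisation rests on the formula
\[
|v|^2/h = \max_{a \in \mathbb{R}^d} \, (2a \cdot v - |a|^2h) \qquad (v \in \mathbb{R}^d,\ h>0),
\]
which is the dual form of the convexity used in \cite{ABBMMS}. This is the usual way of putting an equation into Bellman form in stochastic control \cite{FS}, and control methods were brought to geometric inequalities by Borell \cite{Borell_diffusion}. The kernel identity encodes the standard rules $Le^{sL} = e^{sL}L$ and $\nabla e^{sL} = e^{-s}e^{sL}\nabla$. Our contribution is the observation that linearising first, with constant vectors, reduces Theorem \ref{t:closure} to an exact intertwining relation.

Section \ref{section:algebra} contains the two identities. In Section \ref{section:proofs} we deduce Theorem \ref{t:closure} and Corollary \ref{c:mono}, using only calculus and dominated convergence. Section \ref{section:further} concerns the reverse range of exponents and other semigroups.

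\section{The algebraic argument} \label{section:algebra}

\subsection{Linearisation}
For $r \in \mathbb{R}$ and $a \in \mathbb{R}^d$, consider the linear operator
\[
A_{r,a} = L + (r-1)(2a \cdot \nabla - |a|^2).
\]

\begin{lemma} \label{l:linear}
Let $r>1$ and let $h$ be positive and classical. Then $h^r$ is a supersolution if and only if $\partial_t h \geq A_{r,a}h$ for every $a \in \mathbb{R}^d$.
\end{lemma}

\begin{proof}
By the chain rule, $(\partial_t - L)(h^r) = rh^{r-1}(\partial_t h - Lh - (r-1)|\nabla h|^2/h)$. Hence
\begin{equation} \label{e:square}
\partial_t h - A_{r,a}h = \frac{(\partial_t - L)(h^r)}{rh^{r-1}} + (r-1)\,h\,\bigg|a - \frac{\nabla h}{h}\bigg|^2.
\end{equation}
At any given point $(t,x)$, the minimum of the last term over $a \in \mathbb{R}^d$ is zero.
\end{proof}

\subsection{The intertwining property}
The transpose of $A_{r,a}$ with respect to Lebesgue measure acts on functions $\phi = \phi(y)$ by
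\[
A_{r,a}^*\phi = \operatorname{div}(\nabla \phi + y\phi) - (r-1)(2a \cdot \nabla \phi + |a|^2\phi).
\]

\begin{lemma} \label{l:kernel}
Let $s>0$, $\rho = e^{-s}$ and $p-1 = \rho^2(q-1)$. Then, for every $a \in \mathbb{R}^d$,
\[
A_{p,a}^* K_s = A_{q,\rho a} K_s,
\]
where the operator on the left acts in $y$ and the operator on the right acts in $x$.
\end{lemma}

\begin{proof}
Write $K = K_s$. Differentiating \eqref{e:kernel} gives
\[
\nabla_y K + yK = \rho^2 \nabla_y K + \rho x K \qquad \text{and} \qquad \rho \nabla_y K = -\nabla_x K.
\]
Using these two relations in turn,
\begin{align*}
A_{p,a}^* K & = \rho^2 \Delta_y K + \rho x \cdot \nabla_y K - (q-1)\rho^2(2a \cdot \nabla_y K + |a|^2 K) \\
& = \Delta_x K - x \cdot \nabla_x K + (q-1)(2\rho a \cdot \nabla_x K - |\rho a|^2 K). \qedhere
\end{align*}
\end{proof}

\section{The closure property} \label{section:proofs}

\subsection{Proof of Theorem \ref{t:closure}}
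Put $f = u^{1/p}$ and $g = \widetilde{u}^{1/q}$, and write $K(x,y) = K_s(x,y) = G(y-\rho x)$, where $G$ is a centred gaussian density. Since $f$ and $\partial_t f$ are tempered, we may differentiate $g(t,x) = \int f(t,y)G(y-\rho x) \, \mathrm{d}y$ under the integral sign. For every multi-index $\alpha$ this gives
\begin{align*}
\partial_x^\alpha g(t,x) & = (-\rho)^{|\alpha|} \int f(t,\rho x + z) \, \partial^\alpha G(z) \, \mathrm{d}z, \\
\partial_t g(t,x) & = \int \partial_t f(t,\rho x + z) \, G(z) \, \mathrm{d}z.
\end{align*}
So $g$ is positive and classical. As $1+|\rho x + z| \leq (1+|x|)(1+|z|)$, the functions $g$, $\partial_t g$, $\nabla g$ and $\Delta g$ are tempered.

Fix $t$, $x$ and $a$. By Lemma \ref{l:linear} we have $\partial_t f \geq A_{p,a}f$, so integration by parts yields
\begin{equation} \label{e:weak}
\int \partial_t f \, \phi \, \mathrm{d}y \geq \int f \, A_{p,a}^*\phi \, \mathrm{d}y
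\end{equation}
for all nonnegative $\phi \in C_c^\infty(\mathbb{R}^d)$. The same holds for $\phi = K(x,\cdot)$. Indeed, let $\chi \in C_c^\infty(\mathbb{R}^d)$ be nonnegative and equal to $1$ near the origin, and apply \eqref{e:weak} to $\phi_R(y) = \chi(y/R)K(x,y)$. We have $|\phi_R| + |A_{p,a}^*\phi_R| \leq C(1+|y|)^2K(x,y)$ with $C$ independent of $y$ and of $R \geq 1$, so dominated convergence allows us to let $R \to \infty$. By Lemma \ref{l:kernel}, therefore,
\begin{equation} \label{e:main}
\partial_t g = \int \partial_t f \, K \, \mathrm{d}y \geq \int f \, A_{p,a}^*K \, \mathrm{d}y = \int f \, A_{q,\rho a}K \, \mathrm{d}y = A_{q,\rho a}g.
\end{equation}
Since $\rho a$ is an arbitrary vector, Lemma \ref{l:linear} shows that $\widetilde{u} = g^q$ is a supersolution. Written in terms of $g$, as in \eqref{e:nonlinear}, this says that
\[
(q-1)\frac{|\nabla g|^2}{g} \leq \partial_t g - \Delta g + x \cdot \nabla g,
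\]
and so $|\nabla g|^2/g$ is tempered as well. \qed

\subsection{Proof of Corollary \ref{c:mono}}
We may assume that $u_0$ is not zero almost everywhere, so that $u$ is a smooth, positive and bounded solution of $\partial_t u = Lu$. By \eqref{e:kernel}, $\partial_t \log K_t(x,y)$ is a quadratic polynomial in $(x,y)$ whose coefficients are continuous in $t>0$. Since $u_0$ is nonnegative and compactly supported, it follows that $|\partial_t u| \leq C(1+|x|)^2u$ locally uniformly in $t$. Hence $u^{1/p}$ and $\partial_t(u^{1/p}) = u^{1/p}\,\partial_t u/(pu)$ are tempered, and Theorem \ref{t:closure} applies.

With $g = \widetilde{u}^{1/q}$, the theorem shows that $\widetilde{u}$ and
\[
\partial_t \widetilde{u} = qg^{q-1}\partial_t g, \quad \nabla \widetilde{u} = qg^{q-1}\nabla g, \quad \Delta \widetilde{u} = qg^{q-1}\bigg(\Delta g + (q-1)\frac{|\nabla g|^2}{g}\bigg)
\]
are tempered. We may thus differentiate $Q$ under the integral sign and apply the divergence theorem on large balls, to obtain
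\[
Q'(t) = \int \partial_t \widetilde{u} \, \mathrm{d}\gamma \geq \int L\widetilde{u} \, \mathrm{d}\gamma = (2\pi)^{-d/2} \int \operatorname{div}\big(e^{-|x|^2/2}\nabla \widetilde{u}\big) \, \mathrm{d}x = 0,
\]
as required. \qed

\section{Further remarks} \label{section:further}

The proof also covers the exponents $-\infty<q<p<1$ of Borell's reverse hypercontractivity inequality \cite{Borell_reverse}, again with $e^{2s} = \frac{q-1}{p-1}$. Let $\Phi_r(h) = h^r/r$ for $r \neq 0$ and $\Phi_0(h) = \log h$. If $f$ is positive and classical, and $f$ and $\partial_t f$ are tempered, then
\begin{equation} \label{e:reverse}
(\partial_t - L)\Phi_p(f) \leq 0 \quad \Longrightarrow \quad (\partial_t - L)\Phi_q(e^{sL}f) \leq 0.
\end{equation}
To see this, note that \eqref{e:square} holds for every real $r$ once the first term on its right is written as $h^{1-r}(\partial_t - L)\Phi_r(h)$. For $r<1$, the last term of \eqref{e:square} has maximum zero over $a$. So $(\partial_t - L)\Phi_r(h) \leq 0$ if and only if $\partial_t h \leq A_{r,a}h$ for all $a$. Lemma \ref{l:kernel} applies unchanged, \eqref{e:weak} and \eqref{e:main} hold with the inequalities reversed, and \eqref{e:reverse} follows. When the signs of $p$ and $q$ are taken into account, \eqref{e:reverse} is the Ornstein--Uhlenbeck case of the reverse closure properties stated formally in \cite[Section 4]{ABBMMS}.

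Finally, \cite[Section 2]{ABBMMS} gives a formal version of the closure property for a Markov semigroup $(P_s)$ whose generator $L$ is a diffusion of curvature $c$, with carr\'e du champ $\Gamma$. There $\rho = e^{-cs}$ and $p-1 = \rho^2(q-1) > 0$. At the same formal level, our argument carries over with $A_{r,a}$ replaced by
\[
\mathcal{A}_{r,\lambda}h = Lh + (r-1)\big(2\lambda\sqrt{\Gamma(h)} - \lambda^2h\big), \qquad \lambda \geq 0.
\]
The last term of \eqref{e:square} becomes $(r-1)h(\lambda - \sqrt{\Gamma(h)}/h)^2$, and Bakry's estimate $\sqrt{\Gamma(P_sf)} \leq \rho P_s\sqrt{\Gamma(f)}$ (see \cite{Bakry, BGL}) gives $P_s\mathcal{A}_{p,\lambda}f \geq \mathcal{A}_{q,\rho\lambda}P_sf$ in place of Lemma \ref{l:kernel}. These operators are not linear, so our treatment of the growth conditions does not extend to them, and we claim no rigorous theorem in that generality.

\end{document}
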